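\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\CC{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\PP{\mathbb{P}}
\def\C{\mathcal{C}^\omega}
\def\Int{\mathrm{I}}
\def\eps{\varepsilon}
\def\kth{k^{\text{th}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Arg}{Arg}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Realizing Monomial Distribution Rules: Which Gradient-Based Attribution and Interaction Methods Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient-based attribution or interaction method is determined by its rule for distributing monomials among groups of features. Lundstrom and Razaviyayn posed the converse problem of finding a method that follows a given rule, and suggested a softmax-weighted rule as a possible improvement on their Sum of Powers. We determine which rules can be followed. A bounded rule gives nonsingular explanations of all analytic networks if and only if it does so for a single sigmoid neuron. Softmax fails this test at every temperature, as does every rule within uniform distance less than $1/2$ of it. Among $\kth$-order rules that share a monomial in proportion to a homogeneous polynomial of the exponents, exactly $k+1$ pass: Shapley--Taylor, Sum of Powers, and $k-1$ further rules. The last of these, Product of Powers, is extremal. No proportional rule of any form that passes the test favors large exponents more strongly in the limit, and one that does so equally is asymptotically Product of Powers. For $k=1$ the extremal method is Integrated Gradients.
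\end{abstract}

\section{Introduction}

Attribution methods divide the output of a model among its input features, and interaction methods divide it among groups of features. The Shapley value \cite{Sha53}, Integrated Gradients \cite{STY17}, the Shapley--Taylor index \cite{SDA20} and Integrated Hessians \cite{JSL21} all satisfy the same basic axioms, so further principles are needed to compare them.

Lundstrom and Razaviyayn \cite{LR23} compare methods by how they treat monomials. The Shapley value splits $y_1^{100}y_2$ evenly between its two features, while Integrated Gradients splits it in the ratio $100:1$. This viewpoint has been used to unify known methods \cite{DZD21} and to characterize Integrated Gradients \cite{LR25}. It also suggests a way to design methods: choose how each monomial ought to be shared, and then find a linear operator on analytic models that shares it that way. This is the problem with which \cite{LR23} closes. Its authors ask in particular whether their Sum of Powers method is the best of its kind, or whether a softmax-weighted scheme would be preferable.

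The difficulty is that the Taylor series of a neural network usually diverges at the input being explained. A rule defines explanations near the baseline, and these may become singular further out. We show that avoiding such singularities severely restricts the rule, even if no positivity, stability or efficiency is demanded. Our contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for a rule to define a method, by adapting the theory of Hadamard multipliers. We then prove that \underline{one neuron} is a complete test: a bounded rule that works on it works on analytic networks of every depth and architecture (Theorem~\ref{thm:neuron}).
\item We prove that the shares in a bounded rule that works must vary slowly with the exponents. Hence a softmax-weighted method does not exist, even approximately (Theorem~\ref{thm:slow}, Corollary~\ref{cor:softmax}).
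\item We classify the rules that share monomials in proportion to a polynomial score. The score must have degree at most one in each exponent, which leaves \underline{exactly $k+1$} homogeneous scores at order $k$ (Theorem~\ref{thm:poly}). At order one we classify all scores (Theorem~\ref{thm:one}).
\item For arbitrary scores we find the sharp limit on how strongly a method can favor large exponents, and identify the method that attains it (Theorem~\ref{thm:sharp}). This singles out a $\kth$-order extension of Integrated Gradients.
\end{itemize}

\section{Background}

\subsection{Notation and Terminology}
Let $N=\{1,\dots,n\}$ index the features, and let $[a,b]\subset\R^n$ be a box with nonempty interior. We write $\C$ for the real-analytic models on $[a,b]$, that is, the real functions that extend holomorphically to a complex neighborhood of the box. A \textit{$\kth$-order interaction method} assigns a number $\Int_T(x,x',F)$ to each group $T\subseteq N$ with $|T|\le k$, given an input $x$, a baseline $x'$ and a model $F$. Attribution is the case $k=1$.

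Let $\N=\{0,1,\dots\}$ and $\N_+=\{1,2,\dots\}$. For $m\in\N^n$ put $y^m=\prod_i y_i^{m_i}$, $S_m=\{i:m_i>0\}$ and $m_T=(m_i)_{i\in T}$. We write $\odot$ for the coordinatewise product, $\mathbf 1_i$ for the $i^\text{th}$ unit vector, and $e_j$ for the elementary symmetric polynomial of degree $j$. The right half-plane and its sectors are
\[
\HH=\{z\in\CC:\Re z>0\},\qquad \Sigma_K=\{z\in\CC:|\Im z|<K\Re z\}\quad(K\ge1).
\]

\subsection{Axioms}
We recall four axioms from \cite{LR23}.
\begin{enumerate}
\item \textbf{Completeness}: $\sum_{T\ne\emptyset}\Int_T(x,x',F)=F(x)-F(x')$.
\item \textbf{Linearity}: $\Int_T(x,x',F)$ is linear in $F$.
\item \textbf{Null Feature}: $\Int_T(x,x',F)=0$ if $F$ does not depend on some feature in $T$.
\item \textbf{Continuity of Taylor Approximation}: the interactions of the Taylor polynomials of $F\in\C$ at $x'$ converge to the interactions of $F$.
\end{enumerate}
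The fourth axiom needs a correction. Together with completeness, it forces the Taylor series of $F$ to converge at $x$. But the series of $1/(1+e^{-4y})$ at $x'=0$ has radius $\pi/4$ and diverges at $x=1$. Thus no complete method satisfies the axiom on all of $\C$. We impose it only for $x$ near $x'$, and keep the requirement, from the closing problem of \cite{LR23}, that $F\mapsto\Int_T(\cdot,x',F)$ map $\C$ to $\C$. Definition~\ref{def:real} makes this precise.

\subsection{Attribution and Interaction Methods}
A \textit{distribution rule} is a family of sequences $c_T:\N^n\to\R$. A method follows the rule if
\[
\Int_T\big(x,x',(y-x')^m\big)=c_T(m)\,(x-x')^m .
\]
We call $c_T(m)$ the \textit{share} of $T$. A natural way to choose shares is to score the groups.

\begin{definition}[Proportional Rule]
A \textit{score} of order $k$ is a symmetric function $u:\N_+^k\to(0,\infty)$. Its \textit{proportional rule}, defined for every $n$, gives all of $y^m$ to $S_m$ when $|S_m|\le k$. When $|S_m|>k$, the only nonzero shares are
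\[
c_T(m)=\frac{u(m_T)}{\sum_{T'\subseteq S_m,\,|T'|=k}u(m_{T'})},\qquad T\subseteq S_m,\ |T|=k.
\]
The score is \textit{homogeneous of degree $D$} if $u(tm)=t^Du(m)$ for all $t\in\N_+$.
\end{definition}
The score $u=1$ gives \textbf{Shapley--Taylor}, and $u=m_1+\dots+m_k$ gives \textbf{Sum of Powers}. For $k=1$ these are the \textbf{Shapley value} and \textbf{Integrated Gradients} (IG) \cite{LR23}. The \textbf{softmax rule} has score $\exp(\beta(m_1+\dots+m_k))$, where $\beta\neq0$.

\subsection{Hadamard Multipliers}\label{sec:prior}
An operator that multiplies each monomial by a constant is called a Hadamard multiplier. In one variable, the link between analytic continuation of a power series and holomorphic interpolation of its coefficients is classical \cite{Lin05}. Doma\'nski, Langenbruch and Vogt \cite{DLV15} represent multipliers of real-analytic functions in several variables by analytic functionals. Doma\'nski and Langenbruch \cite{DL16a,DL16b} describe them by interpolation, and relate the solvability of Euler differential equations to the half-plane property of polynomials \cite{COSW04}. Proposition~\ref{prop:crit} below is a version of these results, and Lemma~\ref{lem:poles} follows the same circle of ideas. We include proofs of the forms we need. Theorems~\ref{thm:neuron}--\ref{thm:one} are, to our knowledge, new. In the explainability literature, the nearest representation result is \cite{TG25}, which writes linear methods that are continuous in the supremum norm as integrals against measures. That class does not contain IG.

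\section{Realizable Distribution Rules}

\subsection{Motivation: A Singular Attribution}
Suppose each monomial in two features goes to the feature with the larger exponent, and ties are split evenly. Take $x'=0$ and
\[
F(y)=\frac{y_1y_2}{(1+y_1)(1+y_2)}=\sum_{m_1,m_2\ge1}(-y_1)^{m_1}(-y_2)^{m_2}.
\]
This model is analytic on $[0,2]^2$, with values in $[0,1]$. Summing the shares of the first feature near the baseline gives
\[
\Int_{\{1\}}(x,0,F)=\frac{x_1x_2\,(1-x_1)}{2(1+x_1)(1-x_1x_2)},
\]
which blows up along the curve $x_1x_2=1$. So a complete, symmetric and nonnegative rule need not define a method.

\subsection{A Criterion for Realizability}
\begin{definition}[Realizable Rule]\label{def:real}
A sequence $c:\N^n\to\R$ is \textit{realizable} if, for every box, every baseline $x'$ in it and every $F\in\C$, the series
\begin{equation}\label{eq:series}
\sum_{m\in\N^n}c(m)\frac{D^mF(x')}{m!}(x-x')^m
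\end{equation}
is the Taylor series at $x'$ of a function $L_cF\in\C$. A rule is realizable if each $c_T$ is. A score is realizable if its proportional rule is realizable for every $n$.
\end{definition}
A realizable rule defines the linear method $\Int_T(x,x',F)=L_{c_T}F(x)$. By the identity theorem, completeness, null feature and symmetry pass from monomials to all of $\C$.

Call a sequence on $\N_+^r$ \textit{tame} if, for all $K\ge1$ and $\eps>0$, it is the restriction of a holomorphic function $f$ on $\Sigma_K^r$ with $|f(z)|\le Ce^{\eps\|z\|_1}$. The \textit{interpolant} $f$ and the constant $C$ may depend on $K$ and $\eps$.

\begin{proposition}\label{prop:crit}
For $c:\N^n\to\R$, the following are equivalent.
\begin{enumerate}
\item $c$ is realizable.
\item There is a linear functional $\Lambda$ on the analytic models on $[0,1]^n$ with $\Lambda(y^m)=c(m)$, such that $\Lambda(F_l)\to\Lambda(F)$ whenever $F_l\to F$ uniformly on a complex neighborhood of $[0,1]^n$.
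\item For each $S\subseteq N$, the restriction of $c$ to $\{m:S_m=S\}$ is tame.
\item For all $K\geq 1$ and $\eps>0$ there is $R\in\N$ with the following property. If the exponents outside any set $J\subseteq N$ are frozen at values $\le R$, then on $\{R+1,R+2,\dots\}^J$ the sequence is the restriction of a holomorphic function on $(R+\Sigma_K)^J$ bounded by $Ce^{\eps\|z\|_1}$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:crit}. Condition 2 shows that replacing the Taylor axiom by ordinary continuity gives the same rules. It also lets us evaluate a method by applying its rule to Chebyshev interpolants of $F$. Since it concerns one input at a time, it covers input-dependent shares too: rescale the box spanned by $x'$ and $x$ to $[0,1]^n$ and apply the criterion to $m\mapsto c_T(x,m)$.

\subsection{One Neuron Is a Complete Test}
One might hope that the singularities come from artificial models, and that more rules become available on actual networks. We show that the simplest network already detects them.

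Call a real-analytic $\sigma:\R\to\R$ a \textit{standard activation} if $\sigma$ or one of its derivatives extends meromorphically to a strip $|\Im z|<\eta_0$, with a finite, nonzero number of poles there. Sigmoid, tanh, softplus, swish and mish are standard.

\begin{definition}[Neuron Test]
A bounded sequence $c$ \textit{passes the neuron test} for $\sigma$ if there is a real-analytic function $\Psi(w,b)$ on $\R^n\times\R$ whose Taylor series in $w$ at $0$ is, for each $b$,
\[
\sum_{m\in\N^n}c(m)\,\sigma^{(\|m\|_1)}(b)\,\frac{w^m}{m!}.
\]
A rule passes if each $c_T$ does, and a score passes if its rule does for every $n$.
\end{definition}
This series is what the rule assigns to the neuron $\sigma(w\cdot y+b)$ at $x=(1,\dots,1)$ and $x'=0$. The test asks only that it develop no singularity at finite parameter values.

\begin{theorem}\label{thm:neuron}
Let $c:\N^n\to\R$ be bounded and let $\sigma$ be a standard activation. The following are equivalent.
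\begin{enumerate}
\item $c$ passes the neuron test for $\sigma$.
\item For every baseline and every real-analytic family of models $F(y,\theta)$ on $\R^n\times\R^p$, the series \eqref{eq:series} extends to a real-analytic function of $(x,\theta)$ on $\R^n\times\R^p$.
\item For each $\rho\in\{0,1\}^n$, the sequence $m\mapsto c(2m+\rho)$ is realizable.
\end{enumerate}
Every bounded realizable sequence satisfies these conditions.
\end{theorem}
The proof is in Appendix~\ref{app:neuron}. In particular, the test does not depend on $\sigma$. The parities appear because a model on all of $\R^n$ can be evaluated at reflected inputs, which realizes sequences such as $(-1)^{m_1}$. The theorem says that this is the only freedom gained by restricting to networks. Some singularity of $\sigma$ is needed, since for an entire activation the series converges everywhere for every bounded rule.

\subsection{Softmax-Weighted Rules}
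The criterion has a consequence that involves no complex variables.

\begin{theorem}\label{thm:slow}
Let $c$ be bounded and realizable, let $i\in N$, and let $\delta>0$. Then $c(m+\mathbf 1_i)-c(m)\to0$ as $\|m\|_1\to\infty$ with $m_i\ge\delta\|m\|_1$.
\end{theorem}
For $n=1$ this is a Tauberian theorem of Katznelson--Tzafriri type \cite{KT86,AOR87}. It is the case $n\geq2$ that restricts how features can be compared.

\begin{corollary}\label{cor:softmax}
Let $n>k$ and $\beta\ne0$, and let $c^{\mathrm{soft}}$ be the softmax rule.
\begin{enumerate}
\item Every rule $c$ that passes the neuron test has $\sup_{T,m}|c_T(m)-c_T^{\mathrm{soft}}(m)|\ge1/2$.
\item The normalized softmax rule, in which $\beta$ is replaced by $\beta/\|m\|_1$, also fails the test.
\end{enumerate}
\end{corollary}
Both results are proved in Appendix~\ref{app:slow}.

\section{Classifying Proportional Methods}

\subsection{Polynomial Scores}
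With softmax excluded, one might try a milder way of favoring large exponents, such as the score $\sum m_i^2$ or $(\sum m_i)^2$. These fail as well.

\begin{theorem}\label{thm:poly}
For a polynomial score $u$ of order $k$, the following are equivalent: $u$ is realizable; $u$ passes the neuron test; $u$ has degree at most one in each exponent.
\end{theorem}
The proof is in Appendix~\ref{app:poly}. A symmetric polynomial of degree at most one in each variable is a combination of $e_0,\dots,e_k$, so we obtain a finite list.

\begin{corollary}
Exactly $k+1$ methods of order $k$ distribute monomials in proportion to a homogeneous polynomial score. Their shares, for $T\subseteq S_m$ and $|T|=k$, are
\[
c_T(m)=\binom{|S_m|-j}{k-j}^{-1}\frac{e_j(m_T)}{e_j(m)},\qquad j=0,1,\dots,k.
\]
The case $j=0$ is Shapley--Taylor and the case $j=1$ is Sum of Powers. For $k=1$ the list consists of the Shapley value and IG.
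\end{corollary}

\subsection{Product of Powers: The Extremal Method}
We call the method with $j=k$ \textbf{Product of Powers}. Its score is $m_1\cdots m_k$. To see how it differs from the others, take $k=2$ and the monomial $y_1^{100}y_2^{100}y_3$. The pair $\{1,2\}$ receives $33\%$ under Shapley--Taylor, $50\%$ under Sum of Powers, and $98\%$ under Product of Powers.

The method has a potential. The sequence equal to $1/e_k(m)$ for $|S_m|\ge k$, and to $0$ otherwise, is realizable by Lemma~\ref{lem:ej} and condition 4 of Proposition~\ref{prop:crit} with $R=1$. Applying it to $F$ gives a function $P\in\C$ with
\[
\Int_T(x,x',F)=\Big(\prod_{i\in T}(x_i-x_i')\frac{\partial}{\partial x_i}\Big)P(x),\qquad |T|=k.
\]
For $k=1$ this is the potential of the Aumann--Shapley method \cite{HM89}.

Could some score that is not a polynomial discriminate more sharply? The next theorem makes no assumption on the form or regularity of the score. Write $\bar u(t)=u(t,\dots,t)$. Then $\bar u(qt)/\bar u(t)$ is the factor by which a group with exponents $qt$ is favored over a group with exponents $t$.

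\begin{theorem}\label{thm:sharp}
Let $u$ be a realizable score of order $k$ and let $q\ge2$ be an integer. Then
\[
q^{-k}\le\liminf_{t\to\infty}\frac{\bar u(qt)}{\bar u(t)}\le\limsup_{t\to\infty}\frac{\bar u(qt)}{\bar u(t)}\le q^k .
\]
If $\bar u(qt)/\bar u(t)\to q^k$ along a sequence $t\to\infty$, then along that sequence
\[
\frac{u(tm)}{\bar u(t)}\to m_1\cdots m_k\qquad\text{for every }m\in\N_+^k.
\]
If $u$ is only assumed to pass the neuron test, the same holds with $t$ restricted to even integers.
\end{theorem}

\begin{corollary}\label{cor:hom}
A homogeneous score of order $k$ that passes the neuron test has degree $D\in[-k,k]$, and every such degree is attained by a realizable score. Product of Powers is the unique method with $D=k$.
\end{corollary}
The proofs are in Appendix~\ref{app:sharp}. For $k=1$, the rule $m_i^D/\sum_{j\in S_m}m_j^D$ therefore defines a method exactly when $|D|\le1$. The Shapley value is the midpoint of this interval and IG is its upper endpoint.

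\subsection{All Proportional Attribution Methods}
At order one we can describe every realizable score.

\begin{theorem}\label{thm:one}
A score $u:\N_+\to(0,\infty)$ is realizable if and only if, for every $K\ge1$, there are $R\in\N$ and a holomorphic map $W:R+\Sigma_K\to\HH$ with $W(m)=u(m)$ for all integers $m>R$. If its rule is realizable for two features, then it is realizable for every number of features.
\end{theorem}
The proof is in Appendix~\ref{app:one}.

\section{Concluding Remarks}
Monomial distribution offers less freedom than it appears to. Requiring a nonsingular explanation of one neuron excludes softmax, leaves finitely many homogeneous polynomial scores, and bounds how strongly any proportional rule can favor large exponents. If sharper discrimination is the goal, IG already attains the bound among proportional attributions. For $k\ge2$, Sum of Powers does not attain it and Product of Powers does.

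These results concern existence on analytic models. We have not shown that Product of Powers can be computed efficiently, or that it has a limit when softplus networks approach ReLU networks. Whether it is preferable in an application will depend on those questions as well.

\appendix
\section*{Appendix}

\section{Table of Methods}
Every score marked ``no'' already fails the neuron test.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Name & Score & Realizable\\
\hline\hline
Shapley--Taylor & $1$ & yes\\
Sum of Powers & $\sum m_i$ & yes\\
Intermediate methods & $e_j(m)$, $1<j<k$ & yes\\
Product of Powers & $\prod m_i$ & yes, and extremal\\
Power of the product & $\prod m_i^\alpha$ & exactly when $|\alpha|\le1$\\
Polynomials of degree $\geq2$ in an exponent & e.g.\ $\sum m_i^2$ & no\\
Softmax & $\exp(\beta\sum m_i)$ & no\\
\hline
\end{tabular}
\end{center}

\section{Proofs of Realizability Claims}
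Constants $C$ may change from line to line. We often use that continuations of a power series at $0$ to open sets star-shaped about $0$ agree on overlaps. Let $\Gamma$ be the boundary of $\frac12+\Sigma_K$, oriented with the sector on its left. For $s\in\Gamma$,
\begin{equation}\label{eq:gamma}
\Re s=\tfrac12+|\Im s|/K,\qquad |s|\le\tfrac12+2|\Im s|,\qquad |\sin\pi s|\ge C^{-1}e^{\pi|\Im s|}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:crit}}\label{app:crit}
\begin{proof}
Let $\Omega=\CC\setminus[1,\infty)$. We compare each condition with the following one.
\begin{center}
(G)\quad $G(v)=\sum_mc(m)v^m$ converges near $0$ and extends holomorphically to $\Omega^n$.
\end{center}
For $v\in\Omega^n$, the function $F_v(y)=\prod_i(1-v_iy_i)^{-1}$ is analytic on $[0,1]^n$. We extend $L_c$ and $\Lambda$ to complex-valued models by linearity.

\textbf{1 implies (G).} If $v\in\Omega^n$ has no zero coordinate, the Taylor series of $L_cF_v$ at $0$ is $G(v\odot x)$. So $G$ continues to a convex neighborhood of $v\odot[0,1]^n$. These sets cover $\Omega^n$.

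\textbf{2 implies (G).} Difference quotients of $F_v$ in $v$ converge uniformly on a complex neighborhood of the cube, so $\Lambda(F_v)$ is holomorphic on $\Omega^n$. It equals $G(v)$ for small $v$.

\textbf{(G) implies 1, 2 and 3.} Let $\gamma$ be a simple positively oriented contour around $[0,1]$, and define a complex measure on $\gamma^n$ by
\[
d\nu(\zeta)=G(1/\zeta_1,\dots,1/\zeta_n)\prod_j\frac{d\zeta_j}{2\pi i\,\zeta_j}.
\]
Deforming $\gamma$ to a large circle gives
\begin{equation}\label{eq:moment}
c(m)=\int\zeta^m\,d\nu(\zeta).
\end{equation}
Given $F\in\C$, take $\gamma$ close enough to $[0,1]$ and set
\begin{equation}\label{eq:contour}
L_cF(x)=\int F\big(x'+\zeta\odot(x-x')\big)\,d\nu(\zeta).
\end{equation}
This is independent of $\gamma$ and holomorphic near the box. By \eqref{eq:moment} its Taylor series is \eqref{eq:series}. This proves 1, and the choice $x'=0$, $x=(1,\dots,1)$ proves 2.

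For 3, let $\eps$ be small and let $\gamma$ be the boundary of
\[
\{|\zeta|\le e^{-\pi K}\}\cup\{|\zeta|\le e^{\eps/2},\ |\Arg\zeta|\le\eps/2\}.
\]
With the principal branch, $|\zeta^z|\le e^{\eps|z|}$ for $\zeta\in\gamma$ and $z\in\Sigma_K$. Hence $f(z)=\int\prod_{i\in S}\zeta_i^{z_i}\,d\nu$ is an interpolant.

\textbf{3 implies 4.} Take $R=0$.

\textbf{4 implies (G).} Fix $K$ and a small $\eps$. Split $G$ according to which exponents are at most $R$ and what their values are. This writes $G$ as a finite sum of monomials times series $\sum_{m\in\N_+^J}f(m)v^m$, where $f$ is holomorphic on $\Sigma_K^J$ and $|f(z)|\le Ce^{\eps\|z\|_1}$. In one variable consider
\[
\sum_{m\ge1}f(m)v^m\qquad\text{and}\qquad\frac1{2i}\int_\Gamma f(s)\frac{(-v)^s}{\sin\pi s}\,ds.
\]
The series converges for $|v|<e^{-\eps}$. By \eqref{eq:gamma}, the integral converges absolutely and locally uniformly where $v\neq0$ and $K^{-1}\log_+|v|+|\Arg(-v)|<\pi-2\eps$. On the overlap they agree by the residue theorem, closing $\Gamma$ with vertical segments at half-integers. Let $\Omega_{K,\eps}$ be the union of the two regions. Using either expression in each variable, and Fubini's theorem to compare the choices, we continue $G$ to $\Omega_{K,\eps}^n$. These star-shaped sets exhaust $\Omega^n$ as $K\to\infty$ and $\eps\to0$.
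\end{proof}

\subsection{Identities Between Interpolants}
Tameness is preserved by linear combinations and by setting coordinates equal. Interpolants are not unique, but identities between tame sequences hold for their interpolants up to exponentially small errors. This is a sector version of Carlson's theorem.

\begin{lemma}\label{lem:carlson}
For each compact $E\subset\HH^r$ there is $K_0$ with the following property. If $K\ge K_0$, and $h$ is holomorphic on $\Sigma_K^r$, bounded by $Ce^{\|z\|_1}$ and zero on $\N_+^r$, then $\sup_{z\in E}|h(tz)|=O(e^{-t})$ as $t\to\infty$.
\end{lemma}
\begin{proof}
For $f$ holomorphic on $\Sigma_K$ with $|f(s)|\le Ae^{|s|}$, and for $z\in\frac12+\Sigma_K$, put
\[
Q^\lambda f(z)=\frac{\sin\pi z}{2\pi i}\int_\Gamma\frac{f(s)\,e^{\lambda(s-z)}}{(s-z)\sin\pi s}\,ds.
\]
By \eqref{eq:gamma} and $3<\pi$, this is holomorphic in $\lambda$ near $(-\infty,K]$. Suppose $f$ vanishes on $\N_+$. For $\lambda<-1$, closing the contour at half-integers gives $Q^\lambda f(z)=f(z)$. By continuation in $\lambda$, the same holds for $Q:=Q^K$. For general $f$, and $z$ at distance at least $1$ from $\Gamma$,
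\[
|Qf(z)|\le CA\,e^{-K\Re z+\pi|\Im z|}.
\]
Let $Q_j$ act on the $j^\text{th}$ variable. For fixed $z_1$, the function $(1-Q_1)h$ of the other variables obeys the same kind of bound as $h$ and vanishes on $\N_+^{r-1}$. By induction, $\prod_j(1-Q_j)h=0$. Expanding the product writes $h$ as a sum of terms that each contain some $Q_j$. Therefore
\[
|h(z)|\le C\exp\big(\pi\|z\|_1-K\min_j\Re z_j\big)
\]
whenever every $z_j$ lies in $\frac12+\Sigma_K$ at distance at least $1$ from $\Gamma$. For $K$ large in terms of $E$, this gives the claim.
\end{proof}

\begin{lemma}\label{lem:poles}
Let $Z$ be holomorphic on $\HH^r$, with at most polynomial growth on each $\Sigma_K^r$. If the sequence $1/Z(m)$ is tame and $E\subset\HH^r$ is compact, then $Z$ has no zero on $tE$ for all large $t$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:carlson} to $Zf-1$, where $f$ interpolates $1/Z$ with $\eps=1/2$.
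\end{proof}

\subsection{Proof of Theorem~\ref{thm:neuron}}\label{app:neuron}
\begin{proof}
Let $\Omega_\pm=\CC\setminus((-\infty,-1]\cup[1,\infty))$, the preimage of $\Omega$ under squaring. Splitting $G$ into its even and odd parts in each variable shows that condition 3 holds exactly when $G$ extends to $\Omega_\pm^n$. In that case \eqref{eq:contour}, with $\gamma$ a contour close to $[-1,1]$, is analytic in $(x,\theta)$ and gives condition 2. This applies to every realizable sequence, since $\Omega_\pm\subset\Omega$. Condition 2 gives condition 1 on taking $F(y,b)=\sigma(y_1+\dots+y_n+b)$ and $x'=0$.

It remains to assume condition 1 and extend $G$ to $\Omega_\pm^n$. Differentiating in $b$, we may assume that $\sigma$ itself is meromorphic on the strip.

\textbf{Step 1: one direction at a time.} Fix $w\in\R^n$ with $\|w\|_1\le1$. The numbers
\[
\mu_d=\sum_{\|m\|_1=d}\frac{d!}{m!}c(m)w^m
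\]
are real and bounded, so $g(\zeta)=\sum_d\mu_d\zeta^{-d-1}$ is holomorphic for $|\zeta|>1$. We claim that $g$ extends to $\CC\setminus[-1,1]$.

Let $h\in[0,1]$ be least such that $g$ extends to the complement of $B_h=\{|\zeta|\le1,\ |\Im\zeta|\le h\}$, and suppose $h>0$. Call a point of the line $\Im\zeta=h$ singular if $g$ does not continue across it from above. The singular points form a compact set. It is nonempty, since otherwise compactness and the symmetry $g(\bar\zeta)=\overline{g(\zeta)}$ would let us decrease $h$. Let $\zeta_1$ be the rightmost singular point.

Let $\eta>0$ be the least height of a pole of $\sigma$ above the real axis. Let $p_1,\dots,p_J$ be the poles at that height, with $p_1$ leftmost. Put $t_0=\eta/h$ and $b_0=p_1-t_0\zeta_1\in\R$. For $j>1$, the point $\zeta_j=(p_j-b_0)/t_0$ lies on the line $\Im\zeta=h$ to the right of $\zeta_1$, so it is not singular.

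For $0\le t<t_0$ and real $b$,
\begin{equation}\label{eq:psi}
\Psi(tw,b)=\frac1{2\pi i}\oint\sigma(t\zeta+b)\,g(\zeta)\,d\zeta,
\end{equation}
with a contour closely surrounding $B_h$. Indeed, both sides are analytic in $t$ and have the same Taylor series at $0$. Write $\sigma(z)=r(z)+\overline{r(\bar z)}+\sigma_0(z)$, where $r$ is the sum of the principal parts at $p_1,\dots,p_J$. Then $\sigma_0$ is holomorphic on a strip of half-width greater than $\eta$, so its contribution to \eqref{eq:psi} is analytic near $(t_0,b_0)$. Taking residues outside the contour, the contribution of $r$ is
\[
A(t,b)=\sum_{j=1}^J\sum_l\alpha_{jl}\,t^{-l-1}g^{(l)}\Big(\frac{p_j-b}{t}\Big).
\]
This is a finite sum in which some $\alpha_{1l}\ne0$. For $0<t<t_0$ it is holomorphic in $b$ on $\Im b<\eta-th$, which contains the closed lower half-plane.

By condition 1, the function $A(t,b)+\overline{A(t,\bar b)}$ is the restriction of a function analytic near $(t_0,b_0)$. It is therefore holomorphic in $b$ on a fixed disc $\Delta$ centered at $b_0$, for all $t<t_0$ close to $t_0$. Its second summand is holomorphic on the upper half of $\Delta$. Hence $A(t,\cdot)$ extends to all of $\Delta$.

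Shrink $\Delta$, and then fix $t<t_0$ so close to $t_0$ that the terms with $j>1$ extend to $\Delta$ and the disc $\Delta'=(p_1-\Delta)/t$ contains $\zeta_1$. Then $\sum_l\alpha_{1l}t^{-l-1}g^{(l)}$ extends from above to $\Delta'$. Thus $g$ solves a nontrivial linear differential equation with constant coefficients whose right side is holomorphic on $\Delta'$. So $g$ itself extends to $\Delta'$, contradicting the choice of $\zeta_1$. This proves the claim.

\textbf{Step 2: uniformity in the direction.} This step is similar to the passage from lines to the whole space in \cite{Wie85}. Define the entire function
\[
\mathcal E(z)=\sum_mc(m)\frac{(iz)^m}{m!},\qquad |\mathcal E(z)|\le Ce^{\|z\|_1}.
\]
For $w$ as above, $\mathcal E(tw)=\frac1{2\pi i}\oint e^{it\zeta}g(\zeta)\,d\zeta$. By Step 1 the contour may be taken arbitrarily close to $[-1,1]$, so $\mathcal E(tw)=O(e^{\eps|t|})$ for real $t$ and every $\eps>0$. Put $\varphi_t(z)=t^{-1}\log|\mathcal E(tz)|$ for $t\in\N_+$, and $\varphi=\limsup_t\varphi_t$. Then $\varphi(z)\le\|z\|_1$ everywhere and $\varphi\le0$ on $\R^n$.

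Fix all coordinates but one, and call the resulting function of one variable $\psi$. We have $\psi(z)\le|z|+M'$ for some $M'$. We claim that $\psi\le M$ on $\R$ implies $\psi(z)\le M+|\Im z|$ on $\CC$. By Fatou's lemma, $\psi(z)-\Im z$ is at most its average against harmonic measure on any quarter-disc or half-disc containing $z$. Take a quarter-disc of radius $L$ in the first or second quadrant. The function is at most $\max(M,M')$ on the straight sides. It is at most $L+M'$ on the arc, whose harmonic measure is $O(L^{-2})$. Letting $L\to\infty$ shows that it is bounded above on the upper half-plane. The arc of a half-disc has harmonic measure $O(L^{-1})$, so the bound improves to $M$. The lower half-plane is treated in the same way.

Applying this to each coordinate in turn gives $\varphi(z)\le\|\Im z\|_1$ on $\CC^n$. Hartogs' lemma \cite{Hor94} states that if subharmonic functions are locally uniformly bounded above, and their pointwise upper limit is at most a continuous function, then on any compact set they are eventually at most that function plus $\eps$. Applying it to $\varphi_t$ on the unit ball gives
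\begin{equation}\label{eq:pw}
|\mathcal E(z)|\le C_\eps\exp\big(\|\Im z\|_1+\eps\|z\|_1\big)\qquad\text{for every }\eps>0.
\end{equation}

\textbf{Step 3: continuing $G$.} For angles $|\vartheta_j|<\pi/2$, consider
\[
\int\mathcal E(-i\,v\odot s)\,e^{-s_1-\dots-s_n}\,ds,\qquad s_j\in e^{i\vartheta_j}[0,\infty).
\]
For small $v$, termwise integration shows that this equals $G(v)$. By \eqref{eq:pw} it is holomorphic on the convex set where $|\Re(v_je^{i\vartheta_j})|<\cos\vartheta_j$ for all $j$. These sets cover $\Omega_\pm^n$: take $\vartheta_j=0$ if $v_j$ is real, and otherwise make $v_je^{i\vartheta_j}$ purely imaginary.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:slow} and Corollary~\ref{cor:softmax}}\label{app:slow}
\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $i=1$ and write $t=m_1\ge\delta\|m\|_1$. For $|l|\le t$ let
\[
a_l=c(m+l\mathbf 1_1)\binom{2t}{t+l}\Big/\binom{2t}{t},\qquad\text{so that }|a_l|\le\|c\|_\infty .
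\]
By \eqref{eq:moment},
\[
\hat a(\xi):=\sum_la_le^{il\xi}=\frac{4^te^{-it\xi}}{\binom{2t}t}\int\Big(\frac{1+\zeta_1e^{i\xi}}2\Big)^{2t}\zeta_2^{m_2}\cdots\zeta_n^{m_n}\,d\nu .
\]
Fix $\eta\in(0,1)$. There is $\kappa<1$ with $|1+\zeta e^{i\xi}|\le2\kappa$ for $\zeta\in[0,1]$ and $\eta\le|\xi|\le\pi$. If $\gamma$ lies within $\eps$ of $[0,1]$, then for these $\xi$
\[
|\hat a(\xi)|\le C\sqrt t\,(\kappa+\eps)^{2t}(1+\eps)^{t/\delta},
\]
which tends to $0$ if $\eps$ is fixed small enough.

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Split
\[
a_1-a_0=\frac1{2\pi}\int_{-\pi}^{\pi}\hat a(\xi)(e^{-i\xi}-1)\,d\xi
\]
using $\chi(\xi/\eta)$ and $1-\chi(\xi/\eta)$. The second part tends to $0$. The $l^\text{th}$ Fourier coefficient of $(e^{-i\xi}-1)\chi(\xi/\eta)$ is $O(\min(\eta^2,l^{-2}))$, so the first part is at most $C\eta\|c\|_\infty$ with $C$ absolute. Since $\eta$ is arbitrary, $a_1-a_0\to0$. Finally, $a_0=c(m)$ and $a_1=\frac t{t+1}c(m+\mathbf 1_1)$.
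\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:softmax}]
Let $T=\{1,\dots,k\}$. Give the features in $T$ exponent $p$, feature $k+1$ exponent $q$, and all others exponent $0$.

1. The softmax share of $T$ is $1/(1+ke^{\beta(q-p)})$. By Theorem~\ref{thm:neuron}, $c_T(2m)$ is realizable. By Theorem~\ref{thm:slow}, for fixed $s$ the values of $c_T$ at $(p,q)=(2t,2t+2s)$ and $(2t,2t-2s)$ differ by $o(1)$ as $t\to\infty$. The two softmax shares do not depend on $t$, and their absolute difference tends to $1$ as $s\to\infty$.

2. Now the share of $T$ is $1/Z(p,q)$, where $Z(p,q)=1+k\exp\big(\beta\frac{q-p}{q+kp}\big)$. This function is bounded on each $\Sigma_K^2$ and invariant under scaling. If the rule passed the test, $1/Z$ would be tame. Choose a nonreal $\zeta$ with $\beta\frac{\zeta-1}{\zeta+k}=i\pi-\log k$. Then $Z$ vanishes at $t(\zeta^{-1/2},\zeta^{1/2})\in\HH^2$ for every $t>0$, contrary to Lemma~\ref{lem:poles}.
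\end{proof}

\section{Proofs of Classification Claims}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
We use a standard property of elementary symmetric polynomials.

\begin{lemma}\label{lem:ej}
If $v\in\HH^s$ and $j\le s$, then $|e_j(v)|\ge e_j(\Re v)$.
\end{lemma}
\begin{proof}
Up to a positive factor, $e_j(v)$ is the derivative of order $s-j$ at $t=0$ of $\prod_i(t+v_i)$. By the Gauss--Lucas theorem, $e_j$ has no zero on $\HH^s$, and by homogeneity none on $(-\HH)^s$. So the roots $t_l$ of $t\mapsto e_j(t\Re v+i\Im v)$ are purely imaginary. Hence $|e_j(v)|=e_j(\Re v)\prod_l|1-t_l|\ge e_j(\Re v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Realizable scores pass the test by Theorem~\ref{thm:neuron}.

\textbf{Degree at most one implies realizability.} Write $u(1+v_1,\dots,1+v_k)=\sum_ja_je_j(v)$. Then $a_0>0$. Setting $j$ of the $v_i$ equal to $t\to\infty$ and the others to $0$ shows that $a_j\ge0$. On a support of size at most $k$ the shares are constant. On a support of size $s>k$, each share is a polynomial divided by
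\[
Z(v)=\sum_j\binom{s-j}{k-j}a_je_j(v),\qquad v_i=m_i-1 .
\]
Fix $K$. We claim that for each integer $M\geq 0$ there is an integer $M'>M$ such that $|Z|$ is bounded away from $0$ when each $v_i$ is either an integer in $[0,M]$ or a point of $\Sigma_K$ with $\Re v_i\ge M'$. Indeed, there are finitely many choices for the coordinates of the first kind. For each choice, $Z=\sum_{j\le d}b_je_j(\tilde v)$ in the remaining coordinates $\tilde v$, with $b_d>0$ and $d$ at most their number. For $j<d$, Lemma~\ref{lem:ej} gives
\[
|e_j(\tilde v)|\le Ce_j(\Re\tilde v)\le\frac C{M'}e_d(\Re\tilde v)\le\frac C{M'}|e_d(\tilde v)|.
\]
So the top term dominates for large $M'$, and $|e_d(\tilde v)|\geq1$. This proves the claim.

Put $M_0=0$, $M_{l+1}=(M_l)'$ and $R=M_{n+1}+1$. However we freeze exponents, one of the $n+1$ open intervals $(M_l,M_{l+1})$, $0\le l\le n$, contains no frozen $v_i$. The claim with $M=M_l$ bounds $1/Z$ when the other exponents range over $R+\Sigma_K$. Thus condition 4 of Proposition~\ref{prop:crit} holds.

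\textbf{Passing the test implies degree at most one.} Write $u(1+v_1,\dots,1+v_k)=\sum_\lambda a_\lambda v^\lambda$. By symmetry, $a_\lambda$ depends only on the multiset of nonzero entries of $\lambda$. This defines $a_\lambda$ for vectors of any length, with $a_\lambda=0$ if $|S_\lambda|>k$. Let $D(r)$ be the largest $\|\lambda\|_1$ with $a_\lambda\ne0$ and $|S_\lambda|\le r$.

Suppose $u$ has degree at least two in some variable. Then $D(r_0)>r_0$ for some $r_0\geq1$. Let $r$ be the least integer above $r_0$ with $D(r)=D(r-1)$. It exists because $D$ is eventually constant, and $D(r)=D(r-1)>r-1$. Hence there is $\lambda\in\N^r$ with
\[
a_\lambda\ne0,\qquad\|\lambda\|_1=D(r),\qquad\lambda_1\ge2,\qquad\lambda_2=0 .
\]
Take $n\ge r+k$ features, with exponents $1+v_1,\dots,1+v_r,1,\dots,1$. A group avoiding the first $r$ features has share $u(1,\dots,1)/Z_n(v)$, where
\[
Z_n(v)=\sum_{\mu\in\N^r}\binom{n-|S_\mu|}{k-|S_\mu|}a_\mu v^\mu .
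\]
By Theorem~\ref{thm:neuron} with $\rho=(1,\dots,1)$, the sequence $1/Z_n(2m)$ is tame. The top-degree part of $Z_n$ is $\lim_{t\to\infty}t^{-D(r)}Z_n(tv)$. By Lemma~\ref{lem:poles} and Hurwitz's theorem, it has no zero on $\HH^r$.

The polynomials that are zero-free on a product of copies of $\HH$, together with the zero polynomial, are closed under taking a partial derivative and under setting a variable to $0$ \cite{COSW04}. So we may extract the coefficient of $v_3^{\lambda_3}\cdots v_r^{\lambda_r}$ from the top-degree part. With $s=|S_\lambda|$, we find that
\[
\binom{n-s}{k-s}a_\lambda\big(v_1^{\lambda_1}+v_2^{\lambda_1}\big)+\binom{n-s-1}{k-s-1}B(v_1,v_2)
\]
has no zero on $\HH^2$. Here $B$ collects the terms involving both variables and does not depend on $n$. The ratio of the second binomial coefficient to the first is $(k-s)/(n-s)\to0$. By Hurwitz's theorem, $v_1^{\lambda_1}+v_2^{\lambda_1}$ has no zero on $\HH^2$. But it vanishes at $v_1=\bar v_2=e^{i\pi/(2\lambda_1)}$, which lies in $\HH$ because $\lambda_1\ge2$.
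\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:hom}}\label{app:sharp}
We use two facts about holomorphic maps from a connected open subset of $\CC^d$ to projective space $\PP^M$.
\begin{itemize}
\item \textit{The Fujimoto--Green form of Montel's theorem} \cite{Fuj73,Gre77,Kob98}. Any sequence of such maps that omit $2M+1$ fixed hyperplanes in general position has a subsequence converging locally uniformly to a holomorphic map into $\PP^M$.
\item \textit{Hurwitz's theorem}. If $\Phi_t\to\Phi$ locally uniformly, hyperplanes $H_t$ converge to $H$, and $\Phi_t$ omits $H_t$, then $\Phi$ either omits $H$ or maps into it.
\end{itemize}
These show that an arbitrary realizable score has holomorphic scaling limits.

\begin{lemma}\label{lem:limit}
Let $u$ be a realizable score of order $k$. For every sequence of integers $t\to\infty$, there are a subsequence and a holomorphic function $U$ on $\HH^k$ such that:
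\begin{enumerate}
\item $u(p^{(t)})/\bar u(t)\to U(x)$ whenever $p^{(t)}\in\N_+^k$ and $p^{(t)}/t\to x\in(0,\infty)^k$;
\item $\int U\,d\mu^{\otimes k}\ne0$ for every nonzero positive measure $\mu$ supported on at most $k+1$ points of $\HH$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d=k+1$. A \textit{type} is a vector $\tau\in\N^d$ with $\|\tau\|_1=k$. Let $M+1$ be the number of types. For $p\in\N_+^d$, let $u_\tau(p)$ be the value of $u$ on the tuple that lists each $p_i$ exactly $\tau_i$ times, and let $\mathbf u(p)=(u_\tau(p))_\tau$. For $a\in\{k,k+1,\dots\}^d$ define the linear form
\[
Z_a(v)=\sum_\tau v_\tau\prod_i\binom{a_i}{\tau_i}.
\]
In a monomial where $a_i$ features have exponent $p_i$, a group of type $\tau$ has share $u_\tau(p)/Z_a(\mathbf u(p))$. This sequence is therefore tame in $p$, and so is $Z_{a'}(\mathbf u)/Z_a(\mathbf u)$ for any $a,a'$.

The coefficients of $Z_a$ are linearly independent polynomials in $a$. Hence no finite union of proper subspaces contains all the forms $Z_a$, and we can choose $2M+1$ of them in general position.

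Fix $a'$ and a convex compact set $E\subset\HH^d$ with $(1,\dots,1)$ in its interior. Take $K$ from Lemma~\ref{lem:carlson} and $\eps=1/2$. Let $f=(f_\tau)$ interpolate $\mathbf u/Z_{a'}(\mathbf u)$, and let $g_a$ interpolate $Z_{a'}(\mathbf u)/Z_a(\mathbf u)$. Then $g_aZ_a(f)-1$ vanishes on $\N_+^d$. By Lemma~\ref{lem:carlson}, for each $a$ and all large $t$ we have $Z_a(f(tz))\neq0$ on $E$. So the maps $z\mapsto[f(tz)]\in\PP^M$ have a subsequence converging locally uniformly on the interior of $E$, to a holomorphic map $\Phi$. At real points,
\begin{equation}\label{eq:phi}
\Phi(x)=\lim\,[\mathbf u(p^{(t)})]\qquad\text{whenever }p^{(t)}/t\to x .
\end{equation}
Exhaust $\HH^d$ by such sets $E$ and take a diagonal subsequence. By \eqref{eq:phi}, the limits agree at real points, so they form one holomorphic map $\Phi:\HH^d\to\PP^M$.

Since $\Phi(1,\dots,1)=[1:\dots:1]$, Hurwitz's theorem shows that $\Phi$ omits every hyperplane $Z_a=0$. Now let $s\in[0,\infty)^d$ be nonzero, put $a_i=k+\lfloor Ls_i\rfloor$, and let $L\to\infty$. A second application of Hurwitz's theorem gives
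\begin{equation}\label{eq:omit}
\sum_\tau\frac{k!}{\tau!}s^\tau\Phi_\tau(z)\ne0\qquad(z\in\HH^d).
\end{equation}
In particular, the coordinates $\Phi_{k\mathbf 1_i}$ never vanish. Define $U(z)$ to be $\Phi_{(1,\dots,1,0)}/\Phi_{k\mathbf 1_d}$ evaluated at $(z,1)$. Then \eqref{eq:phi} gives statement 1. It also shows that $U(z,\dots,z)$ is $\Phi_{k\mathbf 1_1}/\Phi_{k\mathbf 1_d}$ at $(z,\dots,z,1)$, for real $z$ and hence for all $z\in\HH$. So $U(z,\dots,z)$ never vanishes. Define $U_\tau$ from $U$ as $u_\tau$ was defined from $u$. Then $[U_\tau]_\tau$ is a holomorphic map that equals $\Phi$ at real points, and hence everywhere. Now \eqref{eq:omit} is statement 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $u$ passes the test, the score $m\mapsto u(2m)$ is realizable by Theorem~\ref{thm:neuron}. So we may assume $u$ is realizable. Let $U$ be any limit from Lemma~\ref{lem:limit}, and put $V(z)=U(z,\dots,z)$. Then $V$ has no zeros, is positive on $(0,\infty)$, and has $V(1)=1$. It suffices to show that $q^{-k}\le V(q)\le q^k$, and that $V(q)=q^k$ forces $U(z)=z_1\cdots z_k$.

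A polynomial of degree $k$ with no zero in $[0,\infty)$ factors as
\begin{equation}\label{eq:factor}
P(s)=P(0)\prod_{l=1}^k(1+r_ls),\qquad r_l\in\CC\setminus(-\infty,0],
\end{equation}
and $\sum_l\Arg r_l\in(-k\pi,k\pi)$ depends continuously on $P$.

\textbf{The bound.} Apply this to $P(s)=\int U\,d(s\delta_z+\delta_{\bar z})^{\otimes k}$. Its constant term is $\overline{V(z)}$ and its leading coefficient is $V(z)$. By continuity from $z=1$, we have $\sum_l\Arg r_l=2\Im\log V(z)$, where $\log V(1)=0$. So $V^{1/k}$ maps $\HH$ into $\HH$ and fixes $1$. The Schwarz--Pick lemma gives $|\log V(q)|\le k\log q$. If $V(q)=q^k$, then $V^{1/k}$ has two fixed points, so $V(z)=z^k$.

\textbf{The equality case.} Assume $V(z)=z^k$. We show by induction on $j\le k$ that $U$ is the product on positive tuples with at most $j$ distinct entries. The case $j=1$ is the assumption. Suppose the claim holds for some $j<k$. Take $x_1,\dots,x_j>0$ and $s_1,\dots,s_j>0$. For $\omega$ in the strip $|\Im\omega|<\pi$, define
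\[
P_\omega(s)=\int U\,d\Big(s\,\delta_{e^{\omega/2}x_1}+\sum_{i=1}^js_i\,\delta_{e^{-\omega/2}x_i}\Big)^{\otimes k}.
\]
Put $X=\sum_is_ix_i$. The induction hypothesis and analytic continuation show that $P_\omega$ has constant term $e^{-k\omega/2}X^k$ and leading coefficient $e^{k\omega/2}x_1^k$. They also give $P_0(s)=(sx_1+X)^k$. By Lemma~\ref{lem:limit} we may factor $P_\omega$ as in \eqref{eq:factor}, and then
\begin{equation}\label{eq:args}
\sum_l\Arg r_l(\omega)=k\Im\omega .
\end{equation}
Consider $\psi(\omega)=\max_l\Arg r_l(\omega)-\Im\omega$. It is bounded and continuous. Off a discrete set the $r_l$ are locally holomorphic, so $\psi$ is subharmonic there, and hence on the whole strip. From $|\Arg r_l|<\pi$ and \eqref{eq:args},
\[
\psi(\omega)\le\min\big\{\pi-\Im\omega,\ (k-1)(\pi+\Im\omega)\big\}.
\]
The right side tends to $0$ at both edges of the strip. The maximum principle for bounded subharmonic functions on a strip gives $\psi\le0$. By \eqref{eq:args}, every $r_l(\omega)e^{-\omega}$ is then a positive real number. The elementary symmetric functions of these numbers are holomorphic in $\omega$ and real, so they are constant. Comparing with $\omega=0$ gives
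\[
P_\omega(s)=\big(se^{\omega/2}x_1+e^{-\omega/2}X\big)^k .
\]
Since $U$ is symmetric, comparing coefficients in $s,s_1,\dots,s_j$ shows that $U$ is the product on all tuples drawn from $e^{\omega/2}x_1,e^{-\omega/2}x_1,\dots,e^{-\omega/2}x_j$. For real $\omega$, these are $j+1$ arbitrary positive numbers. This completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hom}]
For a homogeneous score, $\bar u(qt)/\bar u(t)=q^D$ and $u(tm)/\bar u(t)=u(m)/\bar u(1)$. So Theorem~\ref{thm:sharp} gives the bound and the uniqueness. For $|\alpha|\le1$, the score $\prod_im_i^\alpha$ has degree $k\alpha$. If $z_i\in\Sigma_K$, then $v_i=z_i^\alpha\in\Sigma_K$, and Lemma~\ref{lem:ej} gives $|\prod_{i\in T}v_i/e_k(v)|\le(1+K)^k$. Hence its shares are tame on every support.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
\begin{proof}
Any interpolant below may be taken real on real points, by averaging $f(z)$ with $\overline{f(\bar z)}$.

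\textbf{Sufficiency.} Given $K$, take $W$ on $R+\Sigma_{2K}$. In this domain, the points of $R+\Sigma_K$ lie within bounded hyperbolic distance of the real axis. By the Schwarz--Pick lemma, $W$ maps $R+\Sigma_K$ into some $\Sigma_{K'}$. Replace $u(m_j)$ by $W(z_j)$ for each exponent that is not frozen. The shares are then bounded by $1+K'$, so condition 4 of Proposition~\ref{prop:crit} holds for every $n$.

\textbf{Necessity.} Assume only that the rule is realizable for $n=2$, and normalize $u(1)=1$. Let $c(p,q)=u(p)/(u(p)+u(q))$. Theorem~\ref{thm:slow} gives $c(t+1,t)\to1/2$. Thus $u(t+1)/u(t)\to1$, and $\log u(t)=o(t)$.

Given $K$, let $E=\{\zeta:1\le\Re\zeta\le2,\ |\Im\zeta|\le K\Re\zeta\}$. Let $E'\subset\HH$ be a convex compact set, symmetric under conjugation, that contains $E$ in its interior. Let $f$ interpolate $c$ with $\eps=1/4$, on sectors wide enough to apply Lemma~\ref{lem:carlson} to $E'\times E'$. Put $A(z)=f(z,1)$, $B=1-A$ and $W=A/B$. Then $W$ is meromorphic and $W(m)=u(m)$ on $\N_+$. The function
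\[
f(z,z')\big[A(z)B(z')+A(z')B(z)\big]-A(z)B(z')
\]
vanishes on $\N_+^2$, so it is $O(e^{-t})$ on $tE'\times tE'$. Suppose $z\in tE'$ and $W(z)=iy$ with $y$ real. At $z'=\bar z$ the bracket vanishes, and so
\[
\frac{|y|}{1+y^2}=|A(z)B(z)|=O(e^{-t}).
\]
Since $\log u(t)=o(t)$, for large integers $t$ the function $W_t(\zeta)=W(t\zeta)/u(t)$ omits the values $\{iy:1/t\le|y|\le t\}$ on $E'$. By Montel's theorem, the $W_t$ form a normal family on the interior of $E'$. Every limit takes the value $1$ at $1$. A nonconstant limit omits $i\R\setminus\{0\}$ by Hurwitz's theorem, and then omits $0$ and $\infty$ by the open mapping theorem. So every limit maps into $\HH$. It follows that $W_t(E)\subset\HH$ for all integers $t\ge R$, for some $R\geq1$. The sets $tE$ with $t\ge R$ cover $R+\Sigma_K$, so $W$ maps this sector holomorphically into $\HH$.
\end{proof}

\end{document}
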